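\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\hatm}{\widehat m}
\newcommand{\hate}{\widehat e}
\newcommand{\hatG}{\widehat\Gamma}
\newcommand{\hatpi}{\widehat\pi_n}
\newcommand{\pis}{\pi^\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Fast Rates for\\ Distributionally-Robust Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

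\begin{document}
\maketitle

\begin{abstract}
A treatment rule learned from observational data is often used on a population with a different covariate distribution. We consider learning a rule with the best worst-case advantage over a $\kl$ ball of such distributions. The main theorem of \citet{Mandal26} asserts that, under a margin condition with exponent $\alpha$, the robust regret is $\widetilde O(n^{-(1+\alpha)/(2+\alpha)})$ plus a doubly-robust nuisance term. We prove this bound in about a page. The key step is that robust regret is at most a constant multiple of ordinary regret, so ordinary doubly-robust welfare maximization attains the rate. The proof needs no estimated dual variables, strong concavity or peeling. It also removes one assumption and improves the order of the nuisance term. Our estimator is not the one named in the original theorem, and this change is necessary: we give an instance satisfying all the original assumptions on which that estimator has constant regret.
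\end{abstract}

\section{Introduction}

Policy learning uses records of past treatments and outcomes to decide who should be treated in the future. If the future population matches the sampled one, empirical welfare maximization has regret of order $n^{-1/2}$ \citep{KT18,AW21}. The rate improves when few individuals have treatment effects near zero. If the population may change, one can instead score a policy by its worst performance over a divergence ball of covariate distributions, as in distributionally robust optimization (DRO). It is natural to ask whether the improved rate survives.

\citet[Theorem 3]{Mandal26} states that it does for $\kl$ balls. The estimator there fits the dual variables of the DRO problem on one part of the sample and optimizes the policy on another. Its analysis takes fifteen lemmas, which include gradient and Hessian concentration, local strong concavity and stability of the dual solution, and ends with a peeling argument.

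\textbf{Our Contributions}: The margin assumption of that theorem puts the Bayes-optimal rule in the policy class. This rule is best at every covariate value, and hence under every covariate distribution. We use this to avoid estimating the robust objective at all.
\begin{itemize}
\item We prove the regret bound of \citet[Theorem 3]{Mandal26} for the ordinary doubly-robust welfare maximizer (Theorem~\ref{thm:main}). We use the same assumptions, except that we need no lower bound on the variance of the absolute treatment effect. Our bound is explicit and holds for every $n$. Its nuisance term has order $n^{-2(\beta+\gamma)(1+\alpha)/(2+\alpha)}$ rather than $n^{-(\beta+\gamma)}$, where $n^{-\beta}$ and $n^{-\gamma}$ are the errors of the outcome and propensity models.
\item We show that the bound is \emph{false} for the estimator for which it was originally stated (Proposition~\ref{prop:counter}). What we prove is therefore the same guarantee for a corrected estimator. The proof of Theorem~\ref{thm:main} does not use the counterexample.
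\item With small changes, the argument gives fast rates for $\cvar$ ambiguity sets and for $\chi^2$ balls without a small-radius condition (Appendix~\ref{app:other}). Both cases are listed as open by \citet{Mandal26}.
\end{itemize}

\noindent\textbf{Related Work}

\textbf{Policy learning and margin conditions.} Our estimator is that of \citet{AW21}, built on the scores of \citet{RRZ94}. \citet{KT18} obtained the exponent $(1+\alpha)/(2+\alpha)$ for ordinary regret, and \citet{LC17} studied rates faster than $n^{-1/2}$ with estimated nuisances. Steps 3 and 4 of our proof are the classical combination of Bernstein's inequality with a margin condition \citep{Tsy04,BBL05,MN06}, which we write out in full. A nuisance error raised to a power larger than one is familiar from plug-in classification \citep{AT07} and orthogonal learning \citep{FS23}.

\textbf{Robustness of non-robust learners.} It is known that reweighting the covariates does not change the optimal policy in a well-specified class \citep{Kallus21,MQL21}. For the zero-one loss, \citet{HNSS18} showed that the robust risk is a monotone function of the ordinary risk, and \citet{ARW26} derived sample complexity bounds from this. Our Step 1 is a comparison in the same spirit for real-valued treatment effects. It evaluates two dual objectives at a common multiplier. \citet[Lemma 19]{Mandal26} uses that device for the reverse inequality, with the multiplier of the competing policy. We use the multiplier of the optimal policy.

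\textbf{Marginal and joint shifts.} \citet{DHN23} distinguish DRO over the covariate distribution from DRO over the joint distribution, and point out that the latter reacts to outcome noise. Our counterexample is an instance of this phenomenon.

\section{Setting}

We observe i.i.d.\ copies of $(X,W,Y)$, with covariates $X\sim P_0$, treatment $W\in\{0,1\}$ and outcome $Y=Y(W)$. As in \citet{Mandal26}, there is no unmeasured confounding: $(Y(0),Y(1))$ is independent of $W$ given $X$. Write
\[
m(x,w)=\E[Y(w)\mid X=x],\qquad e(x)=\Pro(W=1\mid X=x),\qquad \tau(x)=m(x,1)-m(x,0).
\]
A policy $\pi$ maps each $x$ to a treatment probability in $[0,1]$. Fix $\rho>0$ and let $\calU=\{Q:\kl(Q\Vert P_0)\le\rho\}$. The \emph{robust advantage} of $\pi$ is
\[
A_\kl(\pi)=\inf_{Q\in\calU}\E_{Q}[Z_\pi],\qquad Z_\pi=(2\pi(X)-1)\tau(X).
\]
It is maximized by the Bayes-optimal rule $\pis(x)=\mathbf 1\{\tau(x)\ge0\}$, for which $Z_{\pis}=|\tau(X)|$. Expectations without a subscript are under the data-generating distribution.

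We analyze Algorithm~\ref{alg:ewm}. Its last line is that of Algorithm 1 of \citet{Mandal26} with the radius set to zero. The constants $M$ and $\kappa$ come from the assumptions in the next section.

\begin{algorithm}[h]
\caption{Doubly-Robust Welfare Maximization}\label{alg:ewm}
\begin{algorithmic}[1]
\State Split the data into three parts $\calD_1,\calD_2,\calD_3$, each of size $n$.
\State Fit $\hatm$ on $\calD_2$ and $\hate$ on $\calD_3$. Clip $\hatm$ to $[-M/2,M/2]$ and $\hate$ to $[\kappa,1-\kappa]$.
\State For $i\in\calD_1$, let $\hatG_i$ be the value at $(X_i,W_i,Y_i)$ of the score
\[
\hatG=\hatm(X,1)-\hatm(X,0)+\frac{W-\hate(X)}{\hate(X)(1-\hate(X))}\bigl(Y-\hatm(X,W)\bigr).
\]
\State Return any $\hatpi\in\argmax_{\pi\in\Pi}\sum_{i\in\calD_1}(2\pi(X_i)-1)\hatG_i$.
\end{algorithmic}
\end{algorithm}

We use two standard results. The first is $\kl$ duality (\citealp{BenTal13}; \citealp[Proposition 1]{DN21}, with the additive multiplier optimized out). For a distribution $P$ and a bounded variable $Z$,
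\begin{equation}\label{eq:dual}
\inf_{Q:\,\kl(Q\Vert P)\le\rho}\E_Q[Z]=\sup_{\lambda>0}h_Z(\lambda),\qquad h_Z(\lambda)=-\lambda\log\E_P\bigl[e^{-Z/\lambda}\bigr]-\lambda\rho .
\end{equation}
The second is Bernstein's inequality \citep[Theorem 2.10]{BLM13}. If $|\xi|\le G$ and $\E_n$ denotes the average over $n$ independent copies, then for $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bernstein}
\E[\xi]-\E_n[\xi]\le\sqrt{2\E[\xi^2]\,x/n}+Gx/(3n).
\end{equation}

\section{Fast Rates under the Wide Margin Assumption}

The following are Assumptions 1--4, 6 and 7 of \citet{Mandal26}. We do not need Assumption 8 of that paper, which requires $\Var(|\tau(X)|)\ge\sigma_0^2>0$.

\begin{assumption}[Bounded outcomes]\label{a:bdd}
$Y(0),Y(1)\in[-M/2,M/2]$.
\end{assumption}

\begin{assumption}[Nuisance rates]\label{a:nuis}
For some $\beta,\gamma>0$, all $Q\in\calU$ and $w\in\{0,1\}$,
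\[
\|\hatm(\cdot,w)-m(\cdot,w)\|_{L_2(Q)}\le n^{-\beta},\qquad \|\hate-e\|_{L_2(Q)}\le n^{-\gamma}.
\]
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
For some $\kappa>0$ and all $x$, $e(x)\in[\kappa,1-\kappa]$.
\end{assumption}

\begin{assumption}[Smooth policies]\label{a:smooth}
$\Pi=\{\pi_\phi:\phi\in\R^d,\ \|\phi\|_2\le B\}$, and $|\pi_\phi(x)-\pi_{\phi'}(x)|\le L\|\phi-\phi'\|_2$ for all $x,\phi,\phi'$.
\end{assumption}

\begin{assumption}[Wide margin]\label{a:margin}
$\pis\in\Pi$, and for some $\alpha>0$ and $\eta\in(0,M]$ we have $\Pro(|\tau(X)|\le t)\le(t/\eta)^\alpha$ whenever $0\le t\le\eta$.
\end{assumption}

\begin{assumption}[Interior optimum]\label{a:interior}
For $P=P_0$ and $Z=|\tau(X)|$, the supremum in \eqref{eq:dual} is attained at some $\lambda^\star\ge\lambda_0>0$.
\end{assumption}

Clipping cannot increase the errors in Assumption~\ref{a:nuis}, and it ensures $|\hatG|\le M+M/\kappa\le 2M/\kappa$. Allowing values in $[0,1]$ is essential to Assumption~\ref{a:smooth}. The parameter ball is connected, so a class of $\{0,1\}$-valued policies satisfying that assumption has a single member and zero regret. The proofs of \citet{Mandal26} also allow values in $[0,1]$; see Lemma 14 there.

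To state the result, fix $\delta\in(0,1)$ and set
\[
\theta=\frac{1+\alpha}{2+\alpha},\qquad G=\frac{2M}{\kappa},\qquad r=\frac{2}{\kappa\,n^{\beta+\gamma}},\qquad \omega=\frac{1+d\log(1+2LBn)+\log(1/\delta)}{n}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:bdd}--\ref{a:interior} hold, and put $a=(1+\rho^{-1/2})\,r+G\sqrt{2\omega}$. For every $n\ge1$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:ewm} satisfies
\begin{equation}\label{eq:explicit}
A_\kl(\pis)-A_\kl(\hatpi)\le e^{2M/\lambda_0}\Bigl(4\eta\,(a/\eta)^{2\theta}+16G\omega\Bigr).
\end{equation}
In particular, there are $C$ and $n_0$, depending only on $\rho$, $\delta$ and the constants in the assumptions, such that for $n\ge n_0$, on the same event,
\begin{equation}\label{eq:rate}
A_\kl(\pis)-A_\kl(\hatpi)\le\frac{M}{\kappa}\cdot\frac1{n^{\beta+\gamma}}+C\Bigl(\frac{d\log n}{n}\Bigr)^{(1+\alpha)/(2+\alpha)}.
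\end{equation}
\end{theorem}

Inequality \eqref{eq:rate} is the bound of \citet[Theorem 3]{Mandal26}. It gives the rate $\widetilde O(n^{-\theta})$ when $\beta+\gamma\ge\theta$. Inequality \eqref{eq:explicit} shows that the usual condition $\beta+\gamma\ge1/2$ is already enough, for every $\alpha$.

\subsection{Proof for $\kl$-divergence}

We condition on $\calD_2$ and $\calD_3$, so that $\hatm$ and $\hate$ are fixed functions. For a policy $\pi$ define
\[
u_\pi=|\pis(X)-\pi(X)|\in[0,1],\qquad D(\pi)=\E[u_\pi],\qquad \varepsilon(\pi)=\E\bigl[u_\pi|\tau(X)|\bigr].
\]
By the definition of $\pis$,
\begin{equation}\label{eq:pointwise}
Z_{\pis}-Z_\pi=2(\pis(X)-\pi(X))\tau(X)=2u_\pi|\tau(X)|\ge0 .
\end{equation}
Thus $2\varepsilon(\pi)$ is the ordinary regret of $\pi$ under $P_0$.

\medskip
\noindent\textbf{Step 1. From Robust Regret to Ordinary Regret}: Take $\lambda=\lambda^\star$ in \eqref{eq:dual}. This gives the exact value of $A_\kl(\pis)$ and a lower bound on $A_\kl(\pi)$. Since $\log y\le y-1$,
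\[
A_\kl(\pis)-A_\kl(\pi)\le\lambda\log\frac{\E[e^{-Z_\pi/\lambda}]}{\E[e^{-Z_{\pis}/\lambda}]}
\le\frac{\E\bigl[\lambda e^{-Z_\pi/\lambda}-\lambda e^{-Z_{\pis}/\lambda}\bigr]}{\E[e^{-Z_{\pis}/\lambda}]} .
\]
Both $Z_\pi$ and $Z_{\pis}$ lie in $[-M,M]$, where $z\mapsto\lambda e^{-z/\lambda}$ is $e^{M/\lambda}$-Lipschitz. The denominator is at least $e^{-M/\lambda}$. By \eqref{eq:pointwise}, every policy therefore satisfies
\begin{equation}\label{eq:transfer}
A_\kl(\pis)-A_\kl(\pi)\le 2e^{2M/\lambda_0}\,\varepsilon(\pi).
\end{equation}

\noindent\textbf{Step 2. Bounding the Bias of the Scores}: Let $b(X)=\E[\hatG\mid X]-\tau(X)$. Averaging over $W$ and $Y$ gives the usual product formula
\[
b=(\hate-e)\left(\frac{\hatm(\cdot,1)-m(\cdot,1)}{\hate}+\frac{\hatm(\cdot,0)-m(\cdot,0)}{1-\hate}\right).
\]
By Cauchy--Schwarz and Assumption~\ref{a:nuis}, $\E_Q|b|\le r$ for every $Q\in\calU$. We choose a $Q$ that emphasizes the region where $\pi$ and $\pis$ differ. Suppose $D=D(\pi)>0$, let $s=\sqrt{D/\rho}$, and let $Q$ have density $q=(u_\pi+s)/(D+s)$ with respect to $P_0$. Then $Q\in\calU$, because
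\[
\E[q\log q]\le\E[q(q-1)]=\Var(q)\le\E[u_\pi^2]/s^2\le D/s^2=\rho .
\]
Since $u_\pi\le(D+s)q$ and $D\le1$, we obtain
\begin{equation}\label{eq:bias}
\E\bigl[u_\pi|b(X)|\bigr]\le(D+s)\,r\le(1+\rho^{-1/2})\,r\sqrt{D(\pi)} .
\end{equation}
If $D(\pi)=0$, the left side vanishes and the bound still holds.

\medskip
\noindent\textbf{Step 3. Bounding the Sampling Error}: Let $\xi_\pi=(\pis(X)-\pi(X))\hatG$. Then
\begin{equation}\label{eq:xi}
|\xi_\pi|\le G,\qquad \E[\xi_\pi^2]\le G^2D(\pi),\qquad \E[\xi_\pi]\ge\varepsilon(\pi)-\E\bigl[u_\pi|b(X)|\bigr].
\end{equation}
By the volume bound for Euclidean balls and Assumption~\ref{a:smooth}, $\Pi$ contains a $(1/n)$-net in the supremum norm with at most $(1+2LBn)^d$ members. Apply \eqref{eq:bernstein} on $\calD_1$ with $x=n\omega$ and take a union bound. With probability at least $1-\delta$, every $\pi'$ in the net satisfies
\[
\E[\xi_{\pi'}]-\E_n[\xi_{\pi'}]\le G\sqrt{2D(\pi')\,\omega}+G\omega/3 .
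\]
Fix a sample in this event. Let $\pi=\hatpi$, and let $\pi'$ be a member of the net within $1/n$ of $\pi$. Since $1/n\le\omega$, we have $|\xi_\pi-\xi_{\pi'}|\le G\omega$ and $D(\pi')\le D(\pi)+\omega$. Also $\E_n[\xi_\pi]\le0$, because $\pi$ maximizes the empirical objective and $\pis\in\Pi$. Hence
\[
\E[\xi_\pi]\le 2G\omega+G\sqrt{2(D(\pi)+\omega)\,\omega}+G\omega/3\le G\sqrt{2D(\pi)\,\omega}+4G\omega .
\]
Write $\varepsilon=\varepsilon(\hatpi)$ and $D=D(\hatpi)$. Combining the last display with \eqref{eq:bias} and \eqref{eq:xi} gives
\begin{equation}\label{eq:basic}
\varepsilon\le a\sqrt D+4G\omega .
\end{equation}

\noindent\textbf{Step 4. Applying the Margin Condition}: For every $t>0$ we have $u_\pi\le\mathbf 1\{|\tau(X)|\le t\}+u_\pi|\tau(X)|/t$. The bound in Assumption~\ref{a:margin} holds trivially for $t>\eta$, so $D\le(t/\eta)^\alpha+\varepsilon/t$ for all $t>0$. By the AM--GM inequality,
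\[
a\sqrt D\le\frac{a^2}{2t}+\frac{tD}{2}\le\frac{a^2}{2t}+\frac t2\Bigl(\frac t\eta\Bigr)^{\alpha}+\frac\varepsilon2 .
\]
Choose $t=\eta(a/\eta)^{2/(2+\alpha)}$. The first two terms on the right then both equal $\frac\eta2(a/\eta)^{2\theta}$, and \eqref{eq:basic} yields
\[
\varepsilon\le2\eta\,(a/\eta)^{2\theta}+8G\omega .
\]
Together with \eqref{eq:transfer}, this proves \eqref{eq:explicit}.

Finally, since $1<2\theta<2$, the right side of \eqref{eq:explicit} is at most $C'(n^{-2\theta(\beta+\gamma)}+\omega^\theta+\omega)$ with $C'$ independent of $n$. For large $n$ we have $C'n^{-2\theta(\beta+\gamma)}\le(M/\kappa)n^{-(\beta+\gamma)}$ and $\omega\le\min\{1,\,2d\log n/n\}$. This proves \eqref{eq:rate}. \qed

\section{Conclusion and Future Work}

When the policy class contains the Bayes-optimal rule and the dual optimum at that rule is interior, the fast rate for robust regret follows from the fast rate for ordinary regret. The dual problem is needed only once, at the population level.

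\textbf{Other learners.} Inequality \eqref{eq:transfer} holds for every policy, however it was obtained. Under Assumptions \ref{a:bdd} and \ref{a:interior}, any bound on ordinary regret relative to $\pis$ thus gives a bound on robust regret. This includes the bounds of \citet{KT18} for VC classes of deterministic rules.

\textbf{Limitations.} Like the original statement, ours assumes $\pis\in\Pi$ and has a constant that is exponential in $M/\lambda_0$. If $\pis\notin\Pi$, the robust and ordinary problems can have different solutions, and our argument does not apply. Fast rates in that case are a natural direction for future work. The counterexample below shows that they cannot in general be obtained by inserting doubly-robust scores directly into the dual objective.

\appendix

\section{Inconsistency of the Dual Estimator}\label{app:counter}

We first recall Algorithm 3 of \citet{Mandal26} for the $\kl$-divergence. It uses the scores $\hatG_i$, a fourth sample $\calD_4$ of size $n$, and the dual integrand
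\[
g(z;\lambda,\nu)=-\lambda e^{-(z+\nu)/\lambda-1}-\lambda\rho-\nu .
\]
For each $\pi$, it chooses $(\hat\lambda(\pi),\hat\nu(\pi))$ to maximize the average of $g((2\pi(X_i)-1)\hatG_i;\lambda,\nu)$ over $\calD_1$. It then returns a maximizer $\hatpi^{\mathrm{dual}}\in\Pi$ of
\[
F(\pi)=\frac1n\sum_{i\in\calD_4}g\bigl((2\pi(X_i)-1)\hatG_i;\ \hat\lambda(\pi),\hat\nu(\pi)\bigr).
\]

\begin{proposition}\label{prop:counter}
There is an instance satisfying Assumptions \ref{a:bdd} and \ref{a:overlap}--\ref{a:interior} for every $\alpha>0$, with $\Var(|\tau(X)|)=1/4$, that has the following property. For any nuisance estimates satisfying Assumption~\ref{a:nuis}, including $\hatm=m$ and $\hate=e$,
\[
\Pro\Bigl(A_\kl(\pis)-A_\kl(\hatpi^{\mathrm{dual}})\ge\tfrac12\Bigr)\to1\qquad\text{as }n\to\infty .
\]
\end{proposition}

\begin{proof}
\textbf{Uniqueness of the dual solution.} Let $Z$ take finitely many values, and suppose its minimum $z_0$ has probability $p<e^{-\rho}$. For fixed $\lambda>0$, differentiation shows that $\E[g(Z;\lambda,\nu)]$ has a unique maximizer in $\nu$, with maximum value $h_Z(\lambda)$. We have $h_Z(\lambda)=z_0+\lambda(\log(1/p)-\rho+o(1))$ as $\lambda\downarrow0$, and $h_Z(\lambda)\to-\infty$ as $\lambda\to\infty$. Moreover $h_Z''(\lambda)=-\Var_\lambda(Z)/\lambda^3<0$, where the variance is under the law tilted by $e^{-Z/\lambda}$. So the dual solution is unique and has $\lambda>0$.

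\textbf{The instance.} Let $X$, $W$, $S$ be independent and uniform on $\{1,2\}$, $\{0,1\}$, $\{-1,1\}$ respectively. Set
\[
\rho=\tfrac12,\qquad Y(w)=(2w-1)\bigl(X/2+2S\bigr),\qquad \pi_\phi\equiv\frac{7+\phi}{8}\quad(-1\le\phi\le1).
\]
Then $\tau(x)=x$ and $\pis=\pi_1\equiv1$. Assumptions \ref{a:bdd} and \ref{a:overlap}--\ref{a:margin} hold with $M=6$, $\kappa=1/4$, $\eta=1/2$ and any $\alpha$. Assumption~\ref{a:interior} holds by the first paragraph, since $1/2<e^{-1/2}$. Put $c_\phi=2\pi_\phi-1\in[\frac12,1]$. Then $A_\kl(\pi_\phi)=c_\phi A_\kl(\pis)$ and $A_\kl(\pis)\ge1$, so $\pi_{-1}$ has regret at least $1/2$. We show that it is selected with probability tending to one.

\textbf{The output of the algorithm.} With exact nuisances the score is $X+4S$. Since $X$ takes two values, Assumption~\ref{a:nuis} with $Q=P_0$ gives $\hatG_i=X_i+4S_i+o(1)$ uniformly in $i$. With probability tending to one, the smallest score in $\calD_1$ thus occurs only where $S_i=-1$, and its empirical mass is below $e^{-1/2}$. The empirical dual solution for $\pis$ is then unique, with $\hat\lambda>0$. Since $g(cz;c\lambda,c\nu)=c\,g(z;\lambda,\nu)$ for $c>0$, the solution for $\pi_\phi$ is $c_\phi$ times the solution for $\pis$, and
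\[
F(\pi_\phi)=c_\phi F(\pis).
\]
Now give the points of $\calD_4$ probabilities $q_i$ proportional to $1-S_i/2$. Their $\kl$-divergence from the uniform weights converges in probability to $\E[(1-S/2)\log(1-S/2)]\le1/4<\rho$. Apply \eqref{eq:dual} to the empirical distribution of $\calD_4$. With probability tending to one,
\[
F(\pis)\le\sum_{i\in\calD_4}q_i\hatG_i=\E[(1-S/2)(X+4S)]+o_P(1)=-\tfrac12+o_P(1).
\]
When $F(\pis)<0$, the unique maximizer of $F$ is the policy with the smallest $c_\phi$, namely $\pi_{-1}$.
\end{proof}

The claimed regret bound tends to zero, so it fails for $\hatpi^{\mathrm{dual}}$. The original argument breaks at Lemma 21 of \citet{Mandal26}. Its proof asserts that replacing $\tau(X_i)$ by $\hatG_i$ changes the expected empirical robust objective by $O(n^{-(\beta+\gamma)})$. However, that objective is nonlinear in the scores. Its adversary can reweight the noise $S$, whereas the adversary in $A_\kl$ can reweight only $X$. Algorithm~\ref{alg:ewm} avoids the problem because its objective is linear in the scores.

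\section{Fast Rates with $\chi^2$-Divergence and $\cvar$}\label{app:other}

Define $A_{\chi^2}$ and $A_\cvar$ by replacing $\calU$ with
\[
\bigl\{Q:\tfrac12\E[(dQ/dP_0-1)^2]\le\rho\bigr\}\qquad\text{and}\qquad\bigl\{Q:dQ/dP_0\le1/\zeta\bigr\},
\]
respectively, where $\zeta\in(0,1]$. Assumption~\ref{a:nuis} now refers to the set in question. For $\chi^2$, duality \citep[Proposition 1]{DN21} states that $A_{\chi^2}(\pi)=\sup_{\lambda>0,\,\nu\in\R}\E[\psi_{\lambda,\nu}(Z_\pi)]$, where
\[
\psi_{\lambda,\nu}(z)=-\frac\lambda2\Bigl[\Bigl(1-\frac{z+\nu}{\lambda}\Bigr)_+^2-1\Bigr]-\lambda\rho-\nu .
\]

\begin{theorem}
Let Assumptions \ref{a:bdd}--\ref{a:margin} hold, and let $\hatpi$ be the output of Algorithm~\ref{alg:ewm}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For any $\rho>0$ such that the $\chi^2$ dual at $\pis$ has a maximizer $(\lambda^\star,\nu^\star)$ with $\lambda^\star\ge\lambda_0>0$,
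\[
A_{\chi^2}(\pis)-A_{\chi^2}(\hatpi)\le(1+2M/\lambda_0)\bigl(4\eta\,(a/\eta)^{2\theta}+16G\omega\bigr).
\]
\item[(b)] For any $\zeta\in(0,1]$,
\[
A_\cvar(\pis)-A_\cvar(\hatpi)\le\zeta^{-1}\bigl(4\eta\,(G\sqrt{2\omega}/\eta)^{2\theta}+16G\omega+4r\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\psi=\psi_{\lambda^\star,\nu^\star}$. Its derivative $\psi'(z)=(1-(z+\nu^\star)/\lambda^\star)_+$ is $(1/\lambda_0)$-Lipschitz, and optimality of $\nu^\star$ gives $\E[\psi'(Z_{\pis})]=1$. Hence $\psi'\le1+2M/\lambda_0$ on $[-M,M]$, and by \eqref{eq:pointwise},
\[
A_{\chi^2}(\pis)-A_{\chi^2}(\pi)\le\E[\psi(Z_{\pis})-\psi(Z_\pi)]\le2(1+2M/\lambda_0)\,\varepsilon(\pi).
\]
This replaces Step 1. The density in Step 2 has $\Var(q)\le\rho$, so it belongs to the $\chi^2$ ball. Steps 2--4 are therefore unchanged.

(b) By \eqref{eq:pointwise}, $A_\cvar(\pis)-A_\cvar(\pi)\le\sup_Q\E_Q[Z_{\pis}-Z_\pi]\le2\varepsilon(\pi)/\zeta$. In Step 2, take $Q=P_0$ to get $\E[u_\pi|b(X)|]\le r$. Step 3 then gives $\varepsilon\le G\sqrt{2\omega}\sqrt D+4G\omega+r$, and Step 4 turns this into $\varepsilon\le2\eta(G\sqrt{2\omega}/\eta)^{2\theta}+8G\omega+2r$.
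\end{proof}

\end{document}
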